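# Exact conditions and sharp tolerances for an augmented Lagrangian method with lower-level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible limit points of the safeguarded augmented Lagrangian method in which lower-level constraints are satisfied exactly, while their complementarity is only approximate. Andreani, Haeser, da Rosa and Santos proved that the upper-level dual sequence is bounded, and accumulates at Lagrange multipliers, under lower-level relaxed-quasinormality (Lower-RQN) and a cone continuity property. For arbitrary $C^1$ constraints, we give necessary and sufficient conditions for these conclusions to hold for all objective functions and parameters. If the lower-level set satisfies cone continuity and, locally, Guignard's condition, then Lower-RQN is minimal and is equivalent to an inward error bound, which is stronger than the usual one.

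We then go beyond Lower-RQN by taking the accuracy of complementarity into account. Let $\rho_k$ be the penalty parameter and $\varepsilon_k$ the subproblem tolerance. For subanalytic constraints, the lower-level constant rank condition gives a bounded dual sequence if the complementarity gap is $O(1/\rho_k)$, however singular the lower-level set is. If instead the lower-level set satisfies CRSC, as boxes do, and the usual error bound holds, the dual sequence is $O(1+\rho_k\varepsilon_k)$. In this case, with Lipschitz constraint gradients, the limit is a KKT point whenever $\varepsilon_k=o(\rho_k^{-2/3})$, although the dual sequence may diverge. The last two estimates are sharp.

**Key words:** Nonlinear optimization, augmented Lagrangian methods, lower-level constraints, error bounds, global convergence.

**AMS subject classifications:** 90C30, 65K05.

## 1 Introduction

Two questions arise at a feasible limit point of an augmented Lagrangian method. The first is whether the point satisfies the Karush-Kuhn-Tucker (KKT) conditions. The second is whether the multiplier estimates remain bounded. Both are usually answered by means of a *constraint qualification* (CQ).

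When every constraint is penalized, the second question is well understood. Boundedness was proved under *quasinormality* (QN) in [5, 13] and under *relaxed-quasinormality* (RQN) in [8]. The latter is implied by the *constant rank of the subspace component* condition (CRSC, [9]). For constraints with locally Lipschitz gradients, Andreani, Haeser, Prado and Secchin [7] showed that RQN is equivalent to the local error bound and to a Polyak-Łojasiewicz (PL) inequality for the infeasibility. They also showed that no weaker CQ gives boundedness. Kanzow and Krüger [18] extended the sufficiency of the PL inequality to objective functions with a locally Lipschitz nonsmooth term. They showed that this Lipschitz assumption cannot be dropped, so their result does not cover indicator functions.

In practice, some constraints stay in the subproblems [1]. This is done with boxes in ALGENCAN [12], with manifolds in [2], and with complementarity constraints in [4]. Building on [2, 3, 4], Andreani, Haeser, da Rosa and Santos [6] developed a theory for a general lower-level set. They obtain KKT limit points under a constant rank condition (Lower-CRSC). They obtain bounded dual sequences under Lower-RQN together with a cone continuity property (Lower-CCP) of the lower-level set. They leave open whether Lower-RQN is minimal and whether it is equivalent to an error bound.

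We answer both questions and extend both convergence results. The new difficulty is that the stopping test allows a large multiplier on a lower-level inequality that is only nearly active. For this reason the usual error bound guarantees neither bounded multipliers nor KKT limit points, even on a box. Our results are the following, where "dual sequence" always refers to the upper-level constraints.

1. For arbitrary $C^1$ constraints, the dual sequence is bounded for all objective functions and parameters if and only if a lower-level PL inequality holds. Lower-CCP is not needed for this. It is exactly what makes the dual accumulation points Lagrange multipliers. A weaker inequality is the exact condition for boundedness when the complementarity gap is $O(1/\rho_k)$ (Theorem 3.1).

2. Under Lower-CCP and Guignard's CQ near the point, Lower-RQN is necessary for boundedness. It is then equivalent to an error bound in which the slacks of the active lower-level inequalities may not decrease (Corollary 4.1). Without Guignard's CQ, both statements fail.

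3. For subanalytic constraints, Lower-CRSC gives a bounded dual sequence whenever the gap is $O(1/\rho_k)$. Nothing else is assumed about the lower-level set (Theorem 5.1).

4. Suppose that the lower-level set satisfies CRSC and that the usual error bound holds. For prescribed parameters, the dual sequence is bounded for all objective functions exactly when Lower-RQN holds or $\{\rho_k\varepsilon_k\}$ is bounded (Theorem 6.2). With Lipschitz constraint gradients, the limit is a KKT point as soon as $\varepsilon_k=o(\rho_k^{-2/3})$ (Theorem 6.1). For every other choice of parameters, some problem with a box as lower-level set has a non-KKT limit point satisfying QN (Example 4).

Several of our tools are borrowed. The use of a PL inequality to bound multipliers comes from [7]. The complementarity gap is the quantity controlled by the sequential optimality condition of [10]. We pass from slopes to error bounds by the principle studied in [11], and we perturb inexact solutions in the manner of Ekeland [16].

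Section 2 recalls the method and the results of [6]. Sections 3 to 6 treat the four items above in order. Section 7 shows that the tolerances are sharp, and Section 8 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\nabla c(x)$ for the transposed Jacobian of a map $c$. Maxima and minima of vectors are componentwise. The letter $C$ denotes a positive constant that may change from line to line. In statements about a run of the algorithm, it may depend on the run but not on $k$.

## 2 Preliminaries

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega:=\Omega_L\cap\Omega_U, \tag{NLP}$$

where $\Omega_L:=\{x\mid h(x)=0,\ g(x)\le0\}$ and $\Omega_U:=\{x\mid H(x)=0,\ G(x)\le0\}$. All functions are $C^1$ on $\mathbb R^n$, and $h,g,H,G$ have $m,p,\bar m,\bar p$ components, respectively.

Write $q:=(h,g)$ and $c:=(H,G)$. Let $\Pi$ be the projection onto $W:=\mathbb R^{\bar m}\times\mathbb R^{\bar p}_+$, and set

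$$r(x):=\Pi(c(x)),\qquad \Phi(x):=\|r(x)\|.$$

Then $\langle r,c\rangle=\Phi^2$, and $\langle w,c\rangle\le\|w\|\Phi$ for every $w\in W$. The function $\Phi^2$ is $C^1$, and $\nabla\Phi=\nabla c\,r/\Phi$ wherever $\Phi>0$. The augmented Lagrangian is

$$L_\rho(x;\bar w):=f(x)+\frac1{2\rho}\|\Pi(\bar w+\rho c(x))\|^2 .$$

**Algorithm 1** ([6]).

**Step 0.** Choose a compact set $S\subset\mathbb R^{\bar m+\bar p}$, a vector $\bar w^1\in S$, and positive sequences $\rho_k\to\infty$ and $\varepsilon_k\to0$. Set $k:=1$.

**Step 1.** Find $x^k\in\Omega_L$ and $\nu^k=(\lambda^k,\mu^k)\in\mathbb R^m\times\mathbb R^p_+$ with

$$\|\nabla L_{\rho_k}(x^k;\bar w^k)+\nabla q(x^k)\nu^k\|\le\varepsilon_k,\qquad \|\min\{-g(x^k),\mu^k\}\|\le\varepsilon_k .$$

**Step 2.** Set $w^k:=\Pi(\bar w^k+\rho_kc(x^k))$, choose $\bar w^{k+1}\in S$, increase $k$, and return to Step 1.

We call any infinite sequence generated in this way a *run*. Its *dual sequence* is $\{w^k\}$, and its *complementarity gap* is

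$$\gamma_k:=-\langle\mu^k,g(x^k)\rangle\ge0 .$$

A subsequence of a run is again a run. It is therefore enough to study runs that converge to a point $\bar x\in\Omega$, which we fix from now on.

Define

$$A:=\{j\mid g_j(\bar x)=0\},\qquad \Lambda:=\{(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+\mid \mu_j=0\text{ for }j\notin A\},$$

and $\mathcal K^L(x):=\{\nabla q(x)\nu\mid\nu\in\Lambda\}$. Let $\bar W$ consist of those $w\in W$ that vanish on the upper-level inequalities inactive at $\bar x$. The KKT cone of (NLP) at $\bar x$ is $\mathcal K:=\nabla c(\bar x)\bar W+\mathcal K^L(\bar x)$. We call $w\in\bar W$ a *Lagrange multiplier* if

$$-\nabla f(\bar x)-\nabla c(\bar x)w\in\mathcal K^L(\bar x).$$

We also need the index sets

$$J_-:=\{j\in A\mid-\nabla g_j(\bar x)\in\mathcal K^L(\bar x)\}\ \subseteq\ J_-^L:=\{j\in A\mid-\nabla g_j(\bar x)\in\mathcal K\},$$

and $J_-^U:=\{j\mid G_j(\bar x)=0,\ -\nabla G_j(\bar x)\in\mathcal K\}$.

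**Definition 2.1** ([6]).

(a) *Lower-CCP* holds (for $\Omega_L$) if $z\in\mathcal K^L(\bar x)$ whenever $x^k\to\bar x$ in $\Omega_L$, $z^k\in\mathcal K^L(x^k)$ and $z^k\to z$.

(b) *Lower-CRSC* holds if the gradients of $H$, $h$, $G_j$ ($j\in J_-^U$) and $g_j$ ($j\in J^L_-$) have constant rank for $x\in\Omega_L$ near $\bar x$.

(c) *Lower-RQN* holds if there are no $w\in W\setminus\{0\}$, $\nu\in\Lambda$ and $x^k\to\bar x$ in $\Omega_L$ such that

- $\nabla c(\bar x)w+\nabla q(\bar x)\nu=0$;
- $w_ic_i(x^k)>0$ whenever $w_i\ne0$;
- $|r_l(x^k)|=o(|r_i(x^k)|)$ whenever $w_l=0$ and $w_i\neq0$.

The results that we extend are the following.

**Theorem 2.1** ([6, Theorems 3.2, 3.3 and 4.2]). *Consider a run converging to $\bar x$. Under Lower-CRSC, $\bar x$ is a KKT point. Under Lower-RQN and Lower-CCP, $\{w^k\}$ is bounded and its accumulation points are Lagrange multipliers.*

The following assumption is used in [6] to turn these conditions into CQs.

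**(G)** The constraints of $\Omega_L$ satisfy Guignard's CQ at every point of $\Omega_L$ near $\bar x$.

Under (G), a local minimizer near $\bar x$ of a $C^1$ function on $\Omega_L$ has multipliers in $\Lambda$ with zero gap.

We say that $\Omega_L$ *satisfies CRSC* if the gradients of $h$ and $g_j$ ($j\in J_-$) have constant rank in a full neighborhood of $\bar x$. This covers linear constraints and constraints satisfying the Mangasarian-Fromovitz CQ. We use two known consequences of CRSC. First, $g_j$ vanishes on $\Omega_L$ near $\bar x$ for every $j\in J_-$ [9]. Second, the $C^1$ system defining $\Omega_L$ has a local error bound [17], and hence (G) holds.

We next normalize the runs. If $g_j(x^k)<-\varepsilon_k$, then $\mu_j^k\le\varepsilon_k$. Replacing these components by zero leaves $x^k$ and $w^k$ unchanged and does not increase $\gamma_k$. It changes the stationarity residual by $O(\varepsilon_k)$. In proofs about a run converging to $\bar x$ we may thus assume, for large $k$, that

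$$\nu^k\in\Lambda,\qquad \mu_j^k>0\Rightarrow g_j(x^k)\ge-\varepsilon_k,\qquad \nabla f(x^k)+\nabla c(x^k)w^k+\nabla q(x^k)\nu^k\to0. \tag{1}$$

Since $\Pi$ is nonexpansive and positively homogeneous, we also have

$$\|w^k-\rho_kr(x^k)\|\le\|\bar w^k\|\le C. \tag{2}$$

We close this section with a quantitative form of the linear algebra behind CRSC in [9, 6].

**Lemma 2.1.** *Consider either the lower-level system or the full system of constraints. Let $F_i$, $i\in I_0$, be its equalities, and let $F_i$, $i\in I_-\cup I_+$, be its inequalities active at $\bar x$. Here $i\in I_-$ means that $-\nabla F_i(\bar x)$ lies in the KKT cone of that system, and $I_+$ holds the remaining indices. Suppose that*

$$V(x):=\operatorname{span}\{\nabla F_i(x)\mid i\in I_0\cup I_-\}$$

*has constant dimension for $x\in\Omega_L$ near $\bar x$. Then, for all $x\in\Omega_L$ near $\bar x$:*

(a) *$\sum_{i\in I_+}\zeta_i\le C\big\|\sum_{i}\zeta_i\nabla F_i(x)\big\|$ whenever $\zeta_i\ge0$ for $i\in I_+$.*

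(b) *$\|\xi\|\le C\pi_x(\xi)$ for $\xi\in V(x)$, where $\pi_x(\xi)$ is the largest of the numbers $0$, $|\langle\nabla F_i(x),\xi\rangle|$ ($i\in I_0$) and $\langle\nabla F_i(x),\xi\rangle$ ($i\in I_-$).*

(c) *Every $z\in V(x)$ equals $\sum_{i\in I_0\cup I_-}\zeta_i\nabla F_i(x)$ for some $\zeta$ with $\zeta_i\ge0$ on $I_-$ and $\|\zeta\|\le C\|z\|$.*

*Proof.* For each $i\in I_+$, Farkas' lemma gives a vector in the polar of the KKT cone whose product with $\nabla F_i(\bar x)$ is negative. The sum $d$ of these vectors is orthogonal to $V(\bar x)$ and satisfies $\langle\nabla F_i(\bar x),d\rangle<0$ for all $i\in I_+$. Since the dimension is constant, the orthogonal projector onto $V(x)$ is continuous on $\Omega_L$ at $\bar x$. Multiplying $\sum_i\zeta_i\nabla F_i(x)$ by the projection of $d$ onto $V(x)^\perp$ proves (a).

The function $\pi_x$ is the support function of

$$Q(x):=\operatorname{conv}\big(\{0\}\cup\{\pm\nabla F_i(x)\}_{i\in I_0}\cup\{\nabla F_i(x)\}_{i\in I_-}\big)\subset V(x).$$

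By (a), a representation of $-\nabla F_i(\bar x)$, $i\in I_-$, as an element of the KKT cone uses no index of $I_+$. Hence $Q(\bar x)$ generates the whole subspace $V(\bar x)$ as a cone, and $\pi_{\bar x}$ is positive on its unit sphere. Continuity and compactness give (b). By (b), $Q(x)$ contains the ball of $V(x)$ with center $0$ and radius $1/C$, which gives (c). □

## 3 Exact conditions for bounded dual sequences

We begin with two lower-level versions of the PL inequality of [7]. In the second, a multiplier placed on a constraint with positive slack is charged for its gap.

**Definition 3.1.** For $\tau\in\{0,1\}$, consider the existence of $\sigma>0$ such that

$$\|\nabla\Phi(x)+\nabla q(x)\nu\|-\tau\,\frac{\langle\mu,g(x)\rangle}{\Phi(x)}\ \ge\ \sigma \tag{3}$$

for all $x\in\Omega_L\setminus\Omega$ near $\bar x$ and all $\nu=(\lambda,\mu)\in\Lambda$. We call this condition *Lower-PL* when $\tau=0$, and *weak Lower-PL* when $\tau=1$.

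Since $\langle\mu,g(x)\rangle\le0$, the first condition implies the second. They coincide when $A=\emptyset$.

**Theorem 3.1.** *Let $\bar x\in\Omega$. In each item, "every run" means every run converging to $\bar x$, for every $C^1$ objective function and every choice in Step 0.*

(a) *The dual sequence is bounded in every run if and only if Lower-PL holds.*

(b) *The dual sequence is bounded in every run with $\sup_k\rho_k\gamma_k<\infty$ if and only if weak Lower-PL holds. In this case every run satisfies*

$$\|w^k\|\le C\big(1+\sqrt{\rho_k\gamma_k}\big). \tag{4}$$

(c) *In every run all accumulation points of $\{w^k\}$ are Lagrange multipliers if and only if Lower-CCP holds.*

*Proof.* Take $\tau=0$ for (a) and $\tau=1$ for (b). Assume (3), and put $t_k:=\rho_k\Phi(x^k)$. If $t_k>0$, then (1) and (2) give

$$\|t_k\nabla\Phi(x^k)+\nabla q(x^k)\nu^k\|\le C.$$

Applying (3) to $\nu^k/t_k$, we obtain for large $k$

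$$\sigma\le\frac C{t_k}+\tau\frac{\rho_k\gamma_k}{t_k^2}.$$

Hence $t_k\le C(1+\sqrt{\tau\rho_k\gamma_k})$, and (2) gives the same bound for $\|w^k\|$.

Suppose now that (3) fails. Choose $x^k\to\bar x$ in $\Omega_L\setminus\Omega$ and $\hat\nu^k\in\Lambda$ for which its left-hand side is at most $k^{-2}$. Take

$$f=0,\qquad\bar w^k=0,\qquad\rho_k=k/\Phi(x^k),\qquad\nu^k=k\hat\nu^k.$$

The two residuals of Step 1 are at most $1/k$ and $\|g_A(x^k)\|$. Both tend to zero, so this is a run for suitable tolerances. It has $\|w^k\|=k$. If $\tau=1$, then also $\gamma_k\le\Phi(x^k)/k$, that is, $\rho_k\gamma_k\le1$. This proves (a) and (b).

For (c), let $w^k\to w$ along a subsequence. Since $\rho_k\to\infty$ and $\{\bar w^k\}$ is bounded, $w\in\bar W$. By (1), $\nabla q(x^k)\nu^k\to-\nabla f(\bar x)-\nabla c(\bar x)w$. Lower-CCP then shows that $w$ is a Lagrange multiplier.

Conversely, let $x^k\to\bar x$ in $\Omega_L$ and $\nabla q(x^k)\nu^k\to z$ with $\nu^k\in\Lambda$. Take $f(x)=-\langle z,x\rangle$, $\bar w^k=0$ and $\rho_k=(\Phi(x^k)+1/k)^{-1/2}$. Then $w^k\to0$, and both residuals of Step 1 tend to zero. By assumption $0$ is a Lagrange multiplier, which means that $z\in\mathcal K^L(\bar x)$. □

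The KKT conditions can hold at $\bar x$ even when the right-hand side of (4) diverges. The reason is that a run with a moderate gap lies close to a run with zero gap.

**Theorem 3.2.** *Assume (G), Lower-CCP and weak Lower-PL. Suppose that $\nabla c$ and $\nabla q$ are Hölder continuous near $\bar x$ with exponent $\alpha\in(0,1]$. If a run converging to $\bar x$ satisfies*

$$M_k\gamma_k^\alpha\to0,\qquad\text{where } M_k:=1+\|w^k\|+\|\nu^k\|,$$

*then $\bar x$ is a KKT point of (NLP).*

*Proof.* Put $\theta_k:=M_k^{1/\alpha}\gamma_k+1/k\to0$ and $s_k:=\sqrt{\theta_k}\,M_k^{-1/\alpha}$. Then $s_k$, $M_ks_k^\alpha$ and $\gamma_k/s_k$ all tend to zero. Let $B_k$ be the closed ball with center $x^k$ and radius $s_k$, and define

$$L_k:=L_{\rho_k}(\cdot\,;\bar w^k),\qquad \ell_k:=f+\langle w^k,c\rangle+\langle\nu^k,q\rangle .$$

Step 1 gives $\nabla\ell_k(x^k)\to0$. By the continuity of $\nabla f$ and the Hölder assumption,

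$$\eta_k:=\sup_{B_k}\|\nabla\ell_k\|+\frac{\gamma_k}{s_k}+\frac1k\to0 .$$

The penalty term of $L_k$ is a convex function of $c$, and its gradient at $c(x^k)$ is $w^k$. Moreover, $\langle\nu^k,q(y)-q(x^k)\rangle\le\gamma_k$ for $y\in\Omega_L$. Therefore

$$L_k(y)-L_k(x^k)\ \ge\ \ell_k(y)-\ell_k(x^k)-\gamma_k\ \ge\ -\eta_ks_k\qquad\text{for all }y\in\Omega_L\cap B_k .$$

Let $y^k$ minimize $L_k(y)+2\eta_k\|y-x^k\|^2/s_k$ over $\Omega_L\cap B_k$. At the points of $\Omega_L$ on the boundary of $B_k$, this function exceeds its value at $x^k$. Hence $y^k$ is interior to $B_k$.

By (G), $y^k$ has lower-level multipliers with zero gap. The gradient of the quadratic term has norm at most $4\eta_k$. Thus, for large $k$, the points $y^k$ form a run converging to $\bar x$, with the same $\rho_k$ and $\bar w^k$, tolerances $4\eta_k$ and zero gap. By Theorem 3.1(b) and (c), its dual sequence accumulates at a Lagrange multiplier. □

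## 4 Lower-level relaxed-quasinormality and error bounds

Lower-RQN can fail for linear constraints [6, Example 4], so it is not equivalent to the usual error bound. The appropriate error bound restricts the direction of the correction.

**Definition 4.1.** The *lower-level error bound* (Lower-EB) holds if there is $\kappa>0$ such that, for every $x\in\Omega_L$ near $\bar x$, some $y\in\Omega$ satisfies $\|y-x\|\le\kappa\Phi(x)$. The *inward error bound* holds if $y$ can be chosen so that, in addition,

$$g_j(y)\le g_j(x)\quad\text{for all }j\in A .$$

Lower-EB follows from the usual error bound for the full system. For a box, the inward error bound asks that feasibility be restored without approaching any bound that is active at $\bar x$.

**Theorem 4.1.** *Let $\bar x\in\Omega$.*

(a) *The inward error bound implies Lower-RQN.*

(b) *Lower-RQN and Lower-CCP together imply Lower-PL.*

(c) *Under (G), Lower-PL implies the inward error bound, and weak Lower-PL implies Lower-EB.*

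*Proof.* (a) Suppose that $w$, $\nu$ and $\{x^k\}$ violate Lower-RQN. The last two conditions of Definition 2.1(c) give $a>0$ with $\langle w,c(x^k)\rangle\ge a\Phi(x^k)>0$ for large $k$. Let $y^k$ be given by the inward error bound, and put $\psi:=\langle w,c\rangle+\langle\nu,q\rangle$.

We have $\langle w,c(y^k)\rangle\le0$ and $\langle\nu,q(x^k)-q(y^k)\rangle\ge0$. Hence $\psi(x^k)-\psi(y^k)\ge a\Phi(x^k)$. On the other hand, $\nabla\psi(\bar x)=0$, so

$$\psi(x^k)-\psi(y^k)=o(\|x^k-y^k\|)=o(\Phi(x^k)),$$

a contradiction.

(b) If Lower-PL fails, there are $x^k\to\bar x$ in $\Omega_L\setminus\Omega$ and $\nu^k\in\Lambda$ with $\nabla\Phi(x^k)+\nabla q(x^k)\nu^k\to0$. We may assume that $r(x^k)/\Phi(x^k)$ converges to a unit vector $w\in W$. Lower-CCP gives $-\nabla c(\bar x)w\in\mathcal K^L(\bar x)$. The convergence of $r(x^k)/\Phi(x^k)$ gives the other two conditions of Definition 2.1(c) for large $k$. Thus Lower-RQN fails.

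(c) Put $\kappa:=1+2/\sigma$. Fix $x\in\Omega_L\setminus\Omega$ so close to $\bar x$ that, on the ball with center $x$ and radius $\kappa\Phi(x)$, both (3) and (G) apply and $g_j<0$ for $j\notin A$. For $N\ge0$, let $y^N$ minimize over $\Omega_L$ the coercive function

$$\Phi(y)+\frac\sigma2\sqrt{\|y-x\|^2+\Phi(x)^2}+N\|\max\{0,g_A(y)-g_A(x)\}\|^2 .$$

The minimum is at most $(1+\sigma/2)\Phi(x)$, the value at $x$. Hence $\|y^N-x\|\le\kappa\Phi(x)$.

Suppose that $\Phi(y^N)>0$. Then the function is $C^1$ near $y^N$, and (G) gives KKT multipliers there. We absorb the gradient of the last term into these multipliers and obtain $\nu\in\Lambda$ with

$$\|\nabla\Phi(y^N)+\nabla q(y^N)\nu\|\le\sigma/2 .$$

This contradicts Lower-PL. Hence $y^N\in\Omega$ for all $N$. Any accumulation point of $y^N$ as $N\to\infty$ has the properties required by the inward error bound.

For $N=0$, the multiplier $\nu$ has zero gap. Weak Lower-PL therefore suffices to conclude that $y^0\in\Omega$, which proves Lower-EB. □

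Together with Theorem 3.1(a), this answers the two questions of [6] under the lower-level assumptions of [6, Corollary 4.1].

**Corollary 4.1.** *Assume (G) and Lower-CCP. The following are equivalent:*

(i) *Lower-RQN;*

(ii) *Lower-PL;*

(iii) *the inward error bound;*

(iv) *the dual sequence is bounded in every run converging to $\bar x$, for every $C^1$ objective function.*

Assumption (G) cannot be omitted. The next example also shows that Theorem 3.1 is a strict extension of the second part of Theorem 2.1.

**Example 1.** Let $h(x):=(x_2-x_1^2)^2$, $H(x):=(x_2,\ x_2-3x_1^2)$ and $\bar x:=0$. Since $\nabla h$ vanishes on $\Omega_L$, Lower-CCP holds. At $x=(t,t^2)$ with $t\ne0$,

$$H(x)=(t^2,-2t^2),\qquad\nabla\Phi(x)=(12t,-1)/\sqrt5 .$$

Hence Lower-PL holds. Every run converging to $\bar x$ therefore has a bounded dual sequence that accumulates at Lagrange multipliers. However, $w=(1,-1)$ violates Lower-RQN. Lower-CRSC fails because the rank of $\nabla H$ jumps on $\Omega_L$. Lower-EB fails because $\Omega=\{0\}$ and $\Phi(t,t^2)=\sqrt5\,t^2$.

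## 5 Bounded dual sequences under lower-level constant rank

With unconstrained subproblems, CRSC implies RQN and hence bounds the dual sequence. The lower-level analogue is false, again by [6, Example 4]. For subanalytic constraints we recover it by means of weak Lower-PL.

We call the constraints *subanalytic* if their restrictions to some closed ball around $\bar x$ have subanalytic graphs. This includes analytic functions and semialgebraic $C^1$ functions. We use three standard facts about globally subanalytic sets [14, 15]:

- They are stable under first-order definitions.
- A point in the closure of such a set is the limit, as $t\downarrow0$, of a globally subanalytic $C^1$ curve in the set.
- A globally subanalytic function $\varphi(t)$ that tends to $0$ as $t\downarrow0$ has a Puiseux expansion. Thus either it vanishes for small $t$, or $t\varphi'(t)/\varphi(t)$ has a finite positive limit.

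**Theorem 5.1.** *If the constraints are subanalytic and Lower-CRSC holds at $\bar x$, then weak Lower-PL holds. Consequently, every run converging to $\bar x$ satisfies (4). In particular, $\{w^k\}$ is bounded if $\{\rho_k\gamma_k\}$ is bounded, which is always so when there are no lower-level inequalities.*

*Proof.* Suppose that weak Lower-PL fails. Consider the pairs $(x,s)$, with $x\in\Omega_L\setminus\Omega$ near $\bar x$, such that the left-hand side of (3), with $\tau=1$, is less than $s$ for some $\nu\in\Lambda$. They form a globally subanalytic set whose closure contains $(\bar x,0)$.

Curve selection gives a globally subanalytic $C^1$ curve $x(t)\to\bar x$ in $\Omega_L\setminus\Omega$, and multipliers $\nu(t)\in\Lambda$, such that

$$\nabla c(x(t))\omega(t)+\nabla q(x(t))\nu(t)\to0,\qquad \langle\mu(t),g(x(t))\rangle=o(\Phi(x(t))), \tag{5}$$

where $\omega(t):=r(x(t))/\Phi(x(t))$.

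We apply Lemma 2.1 to the full system. For small $t$, the first expression in (5) has the form $\sum_i\zeta_i(t)\nabla F_i(x(t))$, with $\zeta_i\ge0$ on $I_-\cup I_+$. By Lemma 2.1(a), $\zeta_i(t)\to0$ for $i\in I_+$. Let $E:=I_0\cup I_-$, and let $E_U$ be the set of upper-level indices in $E$. Then

$$e(t):=\sum_{i\in E}\zeta_i(t)\nabla F_i(x(t))\to0,\qquad\sum_{i\in E_U}\omega_i(t)^2\to1 .$$

Put $\varphi_i(t):=F_i(x(t))$. By the Puiseux expansions, there is $\beta\in(0,1)$ such that, for small $t$,

$$t\varphi_i'(t)=\beta_i(t)\varphi_i(t)\qquad\text{with }\beta\le\beta_i(t)\le1/\beta .$$

Let $\xi(t)$ be the projection of $t\,x'(t)$ onto $V(x(t))$. For $i\in E$ we have

$$\langle\nabla F_i(x(t)),\xi(t)\rangle=\beta_i(t)\varphi_i(t).$$

Since $x(t)\in\Omega_L$, this gives $\pi_{x(t)}(\xi(t))\le\Phi(x(t))/\beta$. By Lemma 2.1(b), $\|\xi(t)\|\le C\Phi(x(t))$. Hence $\langle e(t),\xi(t)\rangle=o(\Phi(x(t)))$.

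On the other hand, $\zeta_i\varphi_i=\omega_i^2\,\Phi$ for $i\in E_U$. Omitting the argument $t$ and using (5), we find

$$\langle e,\xi\rangle=\sum_{i\in E}\beta_i\zeta_i\varphi_i\ \ge\ \beta\,\Phi(x)\sum_{i\in E_U}\omega_i^2+\frac1\beta\langle\mu,g(x)\rangle=(\beta+o(1))\,\Phi(x).$$

This is a contradiction. The remaining assertions follow from Theorem 3.1(b). □

If Lower-CCP also holds, the accumulation points of $\{w^k\}$ are Lagrange multipliers by Theorem 3.1(c). The theorem itself needs no regularity of $\Omega_L$.

**Example 2.** In $\mathbb R^3$, let

$$\Omega_L:=\{x\mid x_1x_2=0,\ -x_1\le0,\ -x_2\le0\},\qquad H(x):=x_1x_2x_3,\qquad G(x):=x_1+x_2,$$

and $\bar x:=0$. All inequalities are indexed by $J^L_-$ or $J_-^U$. The constraint gradients have rank 2 on $\Omega_L$, so Theorem 5.1 applies. CRSC fails for the full system, since the rank is 3 when $x_1x_2\ne0$. Along $(t,0,0)$ with $t\downarrow0$, both Lower-RQN and Lower-CCP fail.

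**Example 3.** Subanalyticity cannot be dropped. Let $H(x):=x$ and $h(x):=e^{-1/x^2}\sin(1/x)$, with $h(0):=0$. Lower-CRSC holds at $\bar x:=0$. At the points $1/(k\pi)\in\Omega_L$ we have $h'\ne0$, so the left-hand side of (3) vanishes for a suitable $\lambda$. Hence weak Lower-PL fails.

## 6 Sharp tolerances for the subproblems

When $\Omega_L$ satisfies CRSC, the previous results can be expressed in terms of $\rho_k$ and $\varepsilon_k$ alone. Recall that (G) holds in this case.

**Lemma 6.1.** *Suppose that $\Omega_L$ satisfies CRSC at $\bar x$.*

(a) *For $x\in\Omega_L$ near $\bar x$ and $\nu\in\Lambda$, there is $\nu'\in\Lambda$ with*

$$\nabla q(x)\nu'=\nabla q(x)\nu,\qquad\mu_j'=\mu_j\ \ (j\notin J_-),\qquad\|\nu'\|\le C\|\nabla q(x)\nu\| .$$

*The two multipliers have the same gap. Moreover, Lower-CCP holds.*

(b) *Lower-EB implies weak Lower-PL.*

(c) *If Lower-EB holds and $J_-^L=J_-$, then Lower-PL holds.*

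*Proof.* (a) Apply Lemma 2.1 to the lower-level system. Its item (a) bounds $\mu_j$ for $j\notin J_-$. The remaining part of $\nabla q(x)\nu$ lies in $V(x)$ and has norm at most $C\|\nabla q(x)\nu\|$. We represent it by item (c). The gap is unchanged because $g_j(x)=0$ for $j\in J_-$. Lower-CCP follows by passing to the limit with these bounded multipliers.

(b) Suppose that the left-hand side of (3), with $\tau=1$, tends to zero along $(x^k,\nu^k)$, where $x^k\to\bar x$. By (a), we may assume that $\{\nu^k\}$ is bounded. Put

$$\psi_k:=\Big\langle\frac{r(x^k)}{\Phi(x^k)},c\Big\rangle+\langle\nu^k,q\rangle ,$$

and take $y^k\in\Omega$ with $\|y^k-x^k\|\le\kappa\Phi(x^k)$. Then $\psi_k(x^k)=(1+o(1))\Phi(x^k)$ and $\psi_k(y^k)\le0$. However, $\nabla\psi_k(x^k)\to0$ and the coefficients of $\psi_k$ are bounded. The mean value theorem gives $\psi_k(x^k)-\psi_k(y^k)=o(\Phi(x^k))$, a contradiction.

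(c) Suppose that $\nabla\Phi(x^k)+\nabla q(x^k)\nu^k\to0$, with $x^k\to\bar x$ in $\Omega_L\setminus\Omega$ and $\nu^k\in\Lambda$. By (a), we may assume that $\nu^k\to\nu$ and $r(x^k)/\Phi(x^k)\to w\in\bar W$. Then $\nabla c(\bar x)w+\nabla q(\bar x)\nu=0$. It follows that $\mu_j>0$ implies $j\in J^L_-=J_-$.

Hence $\mu_j^k\to0$ for $j\notin J_-$. Setting these components to zero gives multipliers with zero gap whose residual still tends to zero. This contradicts (b). □

**Theorem 6.1.** *Suppose that $\Omega_L$ satisfies CRSC and that Lower-EB holds at $\bar x$. Consider a run converging to $\bar x$.*

(a) *We have $\|w^k\|\le C(1+\rho_k\varepsilon_k)$, and every accumulation point of $\{w^k\}$ is a Lagrange multiplier.*

(b) *If $\nabla c$ and $\nabla q$ are Hölder continuous near $\bar x$ with exponent $\alpha\in(0,1]$, and*

$$\rho_k^{1+\alpha}\varepsilon_k^{1+2\alpha}\to0, \tag{6}$$

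*then $\bar x$ is a KKT point. For Lipschitz gradients, (6) reads $\varepsilon_k=o(\rho_k^{-2/3})$.*

*Proof.* Put $m_k:=1+\|w^k\|$. By (1), $\|\nabla q(x^k)\nu^k\|\le Cm_k$. Replace $\nu^k$ by the multiplier of Lemma 6.1(a). This gives a run with the same $x^k$ and $w^k$, and with tolerances $O(\varepsilon_k)$. By (1), it satisfies

$$M_k\le Cm_k,\qquad\gamma_k\le Cm_k\varepsilon_k .$$

Lemma 6.1(b) and (4) give $m_k\le C(1+\sqrt{\rho_k\varepsilon_km_k})$. Therefore $m_k\le C(1+\rho_k\varepsilon_k)$. Together with Theorem 3.1(c), this proves (a).

It follows that

$$M_k\gamma_k^\alpha\le Cm_k^{1+\alpha}\varepsilon_k^\alpha\le C\big(\varepsilon_k^\alpha+\rho_k^{1+\alpha}\varepsilon_k^{1+2\alpha}\big).$$

Under (6), Theorem 3.2 applies and proves (b). □

The threshold for boundedness in (a) is exact for each individual constraint system of this class in which Lower-RQN fails.

**Theorem 6.2.** *Suppose that $\Omega_L$ satisfies CRSC at $\bar x$.*

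(a) *Assume Lower-EB, and fix the sequences $\{\rho_k\}$ and $\{\varepsilon_k\}$. The dual sequence is bounded for every $C^1$ objective function and every run with these parameters that converges to $\bar x$ if and only if*

$$J_-^L=J_-\qquad\text{or}\qquad\sup_k\rho_k\varepsilon_k<\infty .$$

(b) *Lower-RQN holds if and only if Lower-EB holds and $J_-^L=J_-$.*

*Proof.* (a) Sufficiency follows from Lemma 6.1(c) and Theorem 3.1(a) in the first case, and from Theorem 6.1(a) in the second.

For necessity, let $j\in J_-^L\setminus J_-$ and $\sup_k\rho_k\varepsilon_k=\infty$. There are $w\in\bar W$ and $\nu\in\Lambda$ such that

$$\psi:=g_j+\langle w,c\rangle+\langle\nu,q\rangle$$

satisfies $\psi(\bar x)=0$ and $\nabla\psi(\bar x)=0$. On $\Omega_L$ we have $g_j\ge\psi-\|w\|\Phi$.

Fix an integer $N>\|w\|^2+1$. Let $B$ be the closed ball with center $\bar x$ and radius $N^4/\rho$, and define

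$$P(y):=\frac\rho2\Phi(y)^2+Ng_j(y)+\frac{\rho}{2N^5}\|y-\bar x\|^2 .$$

For large $\rho$ we have $N|\psi|\le1/(2\rho)$ on $B$. On $\Omega_L\cap B$ it follows that

$$\frac\rho2\Phi^2+Ng_j\ \ge\ \frac\rho2\Phi^2-N\|w\|\Phi-\frac1{2\rho}\ \ge\ -\frac{N^2\|w\|^2+1}{2\rho}.$$

On the boundary of $B$, the last term of $P$ equals $N^3/(2\rho)$. Hence $P>0=P(\bar x)$ at the points of $\Omega_L$ on that boundary, and a minimizer $y^N$ of $P$ over $\Omega_L\cap B$ is interior to $B$.

By (G), there is $\hat\nu^N\in\Lambda$ with $\hat\mu^N_j\ge N$ and

$$a^N+\rho\nabla c(y^N)r(y^N)+\nabla q(y^N)\hat\nu^N=0,\qquad a^N:=\frac{\rho\,(y^N-\bar x)}{N^5}. \tag{7}$$

Note that $\|a^N\|\le1/N$. Since $j\notin J_-$, Lemma 2.1(a) for the lower-level system and (7) give

$$N\le C\big(1+\rho\,\Phi(y^N)\big), \tag{8}$$

with $C$ independent of $N$ and $\rho$. In particular, $\delta_N:=\|y^N-\bar x\|>0$ for large $N$. We also have

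$$\|\min\{-g(y^N),\hat\mu^N\}\|\le\|g_A(y^N)\|\le CN^4/\rho .$$

For large $N$, choose increasing indices $k_N$ recursively, and carry out this construction with $\rho=\rho_{k_N}$. Since $\{\rho_k\varepsilon_k\}$ is unbounded and $\rho_k\to\infty$, we can arrange that

$$CN^4/\rho_{k_N}\le\varepsilon_{k_N},\qquad\delta_{N+1}\le\delta_N/4 .$$

Let $\chi$ be smooth, equal to 1 near the origin, and supported in the open unit ball. Define

$$f(x):=\sum_N\chi\Big(\frac{2(x-y^N)}{\delta_N}\Big)\langle a^N,x-y^N\rangle .$$

The supports of the terms are disjoint and accumulate only at $\bar x$. On the $N$-th support, $\|\nabla f(x)\|\le C/N$ and $|f(x)|\le C\|x-\bar x\|/N$. Hence $f$ is $C^1$, with $\nabla f(\bar x)=0$ and $\nabla f(y^N)=a^N$.

Take $\bar w^k=0$ for all $k$. Put $(x^k,\nu^k):=(y^N,\hat\nu^N)$ if $k=k_N$, and $(x^k,\nu^k):=(\bar x,0)$ otherwise. By (7), this is a run with the prescribed parameters, and it converges to $\bar x$. By (8), $\|w^{k_N}\|\to\infty$.

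(b) Corollary 4.1 applies, by Lemma 6.1(a). If Lower-EB holds and $J_-^L=J_-$, then Lemma 6.1(c) gives Lower-PL, and hence Lower-RQN. Conversely, Lower-RQN gives the inward error bound, and so Lower-EB. It also gives boundedness for all parameters, so $J_-^L=J_-$ by (a). □

For a box with nonempty interior, $J_-=\emptyset$. The condition $J_-^L=J_-$ then says that some direction of the linearized feasible cone points strictly into the box. One linear program decides this.

## 7 Illustration and further discussion of the algorithm

A single constraint system shows that the estimates (4) and Theorem 6.1(a) are attained, and that (6) cannot be relaxed.

**Example 4.** Fix $\alpha\in(0,1]$, and let

$$\Omega_L:=[-1,1]\times[0,1],\qquad G(x):=x_2-|x_1|^{1+\alpha},\qquad\bar x:=0 .$$

The gradient of $G$ is Hölder continuous with exponent $\alpha$, and $G$ is quadratic when $\alpha=1$. Lowering $x_2$ to $\min\{x_2,|x_1|^{1+\alpha}\}$ proves Lower-EB with $\kappa=1$.

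The full system satisfies QN. Indeed, a nontrivial vanishing combination of the active gradients with nonnegative coefficients must involve both $G$ and the bound $-x_2\le0$. No point violates both of these constraints.

We take $\bar w^k=0$, and we write $\mu^k$ for the multiplier of this bound, the other lower-level multipliers being zero.

*Growth of the dual sequence.* Let $f=0$. For large $k$, the choice $x^k=(0,\varepsilon_k)$, $\mu^k=\rho_k\varepsilon_k$ satisfies Step 1. It gives

$$w^k=\rho_k\varepsilon_k=\sqrt{\rho_k\gamma_k}.$$

In particular, the dual sequence can diverge while (6) holds.

*Loss of the KKT conditions.* Let $\{\rho_k\}$ and $\{\varepsilon_k\}$ be any sequences for which (6) fails. There are $a>0$ and an infinite set $K$ such that

$$\varepsilon_k\ge a\,\rho_k^{-(1+\alpha)/(1+2\alpha)}\qquad\text{for }k\in K .$$

Take $f(x):=bx_1$ with $b>0$. The active gradients at $\bar x$ are vertical, so $\bar x$ is not a KKT point. For large $k\in K$, set

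$$t_k:=\Big(\frac{b}{(1+\alpha)\rho_k}\Big)^{1/(1+2\alpha)},\qquad x^k:=(t_k,\ 2t_k^{1+\alpha}),\qquad\mu^k:=\rho_kt_k^{1+\alpha}.$$

Then $w^k=\mu^k$, and the stationarity residual is

$$\big(b-(1+\alpha)\rho_kt_k^{1+2\alpha},\ w^k-\mu^k\big)=0 .$$

The complementarity residual is at most $2t_k^{1+\alpha}$. If $b$ is small enough, this does not exceed $\varepsilon_k$. For the other indices, let $x^k$ be a global minimizer of the subproblem. We obtain a run that has the non-KKT point $\bar x$ as a feasible limit point.

At the points $x^k$ with $k\in K$ large, the projected gradient has norm $\min\{x_2^k,w^k\}\le\varepsilon_k$. Thus they also pass the projected gradient test used for box-constrained subproblems in [12]. If all constraints were penalized, QN would exclude this limit point for any vanishing tolerances [5, 13]. Keeping a constraint in the subproblems can therefore weaken the convergence guarantee, unless the tolerance is tied to the penalty parameter.

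## 8 Conclusions

The lower-level method differs from the fully penalized one through the inexact complementarity in its stopping test. If this error is only required to vanish, Lower-PL is the exact condition for a bounded dual sequence. Under (G) and Lower-CCP, it coincides with Lower-RQN and with the inward error bound.

If the gap is $O(1/\rho_k)$, weak Lower-PL takes its place. For subanalytic constraints it follows from Lower-CRSC, whatever the singularities of the lower-level set.

For boxes and other CRSC sets under Lower-EB, the two questions of the introduction have different thresholds. Tolerances $O(\rho_k^{-1})$ keep the dual sequence bounded. With Lipschitz constraint gradients, tolerances $o(\rho_k^{-2/3})$ give KKT points.

Our necessity statements range over all objective functions and all runs permitted by Step 1. A particular inner solver may behave better. We have treated feasible limit points and prescribed sequences $\rho_k\to\infty$. Adaptive penalty rules and conic lower-level constraints remain to be studied from this point of view.
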